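# Undecidable realization problems for extremes of time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which finite lists of pairwise characteristics belong to the spectral tail process of a non-negative, stationary, regularly varying time series. Whether prescribed probabilities of finitely many intervals can be attained is undecidable, already for three lags. For the tail pairwise dependence function at finitely many lags, the non-empty rational affine slices of the admissible sets are exactly the non-empty effectively closed compact convex sets. In particular, there is a linear one-parameter model whose parameter range is not computable. These negative results persist if clusters must decay geometrically. Admissibility of the first $m$ values of an extremogram is PSPACE-complete, with $m$ part of the input. For random fields on $\mathbb Z^2$ with unrestricted cluster size, it is undecidable for a fixed window of lags. All these results concern exact admissibility: the distance to the admissible dependence functions or extremograms can be computed to any accuracy.

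## 1 Introduction

The persistence of floods, heat waves or large financial losses is usually reported by a few numbers for each of finitely many time lags. Before simulating from such numbers or fitting a model to them, one needs to know whether any stationary time series has them. For ordinary autocorrelations the answer is classical: the associated Toeplitz matrix must be non-negative definite. We show that no comparable criterion exists for extremes.

Let $(X_t)_{t\in\mathbb Z}$ be a non-negative stationary time series that is regularly varying with index $\alpha>0$. Its *spectral tail process* $\Theta$ is the limit in finite dimensional distributions of $(X_t/X_0)_{t\in\mathbb Z}$ given $X_0>u$, as $u\to\infty$. By Basrak and Segers (2009), it satisfies the *time change formula*
$$
E\big[f\big((\Theta_{j-t})_{j\in\mathbb Z}\big)\mathbf 1_{\{\Theta_{-t}>0\}}\big]=E\big[f(\Theta/\Theta_t)\,\Theta_t^\alpha\big],\qquad t\in\mathbb Z, \tag{1.1}
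$$
for measurable $f\ge0$. For a non-negative random sequence $V$ with $0<\|V\|_\alpha^\alpha:=\sum_tV_t^\alpha<\infty$, the *RS-transform*
$$
(P^V)^{RS}(B):=E\Big[\sum_{j\in\mathbb Z}\frac{V_j^\alpha}{\|V\|_\alpha^\alpha}\,\mathbf 1_B\big((V_{j+t}/V_j)_{t\in\mathbb Z}\big)\Big] \tag{1.2}
$$
is the law of a spectral tail process. Every spectral tail process with $\|\Theta\|_\alpha<\infty$ a.s. arises in this way (Janßen, 2019).

Drees, Janßen and Neblung (2021) estimate $P\{\Theta_h\in A\}$ by applying (1.2) to an empirical law of whole blocks, so their estimates are admissible by construction. They contrast this with the usual kind of projection estimator, which looks for the nearest point of the admissible set. This raises the question of what that set is when only finitely many numbers are estimated. We consider three standard choices:
$$
P\{\Theta_h\in A\},\qquad \sigma(h):=E\big[\Theta_h^{\alpha/2}\big],\qquad \rho(h):=E[\Theta_h^\alpha\wedge1]=\lim_{u\to\infty}P(X_h>u\mid X_0>u).
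$$
Here $\sigma$ is the *tail pairwise dependence function* of the series standardized to index 2 (Mhatre and Cooley, 2024), and $\rho$ is the *extremogram* (Davis and Mikosch, 2009). We write $\mathcal T_m$ and $\mathcal E_m$ for the sets of all attainable vectors $(\sigma(h))_{1\le h\le m}$ and $(\rho(h))_{1\le h\le m}$. Taking powers of $X$ shows that these sets do not depend on $\alpha$.

The only restriction on the law of $\Theta_1$ alone is $E[\Theta_1^\alpha]\le1$; see Janßen and Segers (2014). Restrictions on tail dependence coefficients were studied by Schlather and Tawn (2003), Embrechts, Hofert and Wang (2016) and Fiebig, Strokorb and Schlather (2017), among others. For random vectors, without stationarity, recognizing a matrix of such coefficients is NP-complete (Janßen, Neblung and Stoev, 2023). The matrices corresponding to $\sigma$ are the completely positive ones (Cooley and Thibaud, 2019). They form a semialgebraic cone, so recognizing them is decidable, although NP-hard (Dickinson and Gijben, 2014).

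Stationarity changes the nature of these problems. For probabilities the problem becomes undecidable at three lags. For $\sigma$ we determine all rational affine slices of the admissible sets, and find that they are restricted only by compactness, convexity and a weak effectivity property. For $\rho$ the complexity rises from NP-complete to PSPACE-complete.

The closest earlier results concern joint laws of finite windows of finitely valued random fields on $\mathbb Z^k$, $k\ge2$. There, undecidability results for the stationary extension problem are due to Pivato (2001) and Goldstein et al. (2017), and Wang and Navascués (2018) showed that the set of marginals need not be semialgebraic. Chazottes et al. (2012) obtained all computable convex sets as rational *images of faces* of such sets. On $\mathbb Z$, these sets of marginals are explicit polytopes.

Our setting differs in three ways. Time is one-dimensional. For $\sigma$ and $\rho$, only one pairwise number per lag is available. Moreover, *every* lag up to $m$ is prescribed, so the data must be written down without knowing the statistics of the computation that they encode. Lemmas A.2 and A.3 deal with the last two points. The simulation of machines that we use is standard: see Koiran, Cosnard and Garzon (1994) for piecewise affine dynamics, Miller (2000) for counters stored by irrational rotations, and Orlin (1981) for periodic constraint systems.

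Section 2 states the main results, with random fields treated in Subsection 2.1. Section 3 shows what can still be computed. All proofs are given in the Appendix.

Throughout, $|h|$ is the maximum norm on $\mathbb Z^k$ and $e_1,\dots,e_k$ are the unit vectors. Intervals may be open, half-open, closed or single points. An affine map is *rational* if its coefficients are.

## 2 Realizability

To show that the difficulties for time series do not come from long range dependence, we single out clusters that start at some time and then decay geometrically.

**(G)** $P^\Theta=(P^V)^{RS}$, where $V_t=0$ for $t<0$ and $V_t\le C\gamma^t\|V\|_\alpha$ for $t\ge0$, with constants $C<\infty$ and $\gamma\in(0,1)$.

Call a class of spectral tail processes with index $\alpha$ *rich* if it contains all those satisfying (G). The class of all spectral tail processes is rich. So is the class with $\|\Theta\|_\alpha<\infty$ a.s., used by Drees, Janßen and Neblung (2021).

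**Theorem 2.1.** *Fix $\alpha>0$ and a rich class. The following problem is undecidable. Given a rational $w>0$ and sets $A_1,A_2,A_3\subset(0,\infty)$, each a finite union of intervals with rational endpoints, is there a process $\Theta$ in the class with*
$$
P\{\Theta_h\in A_h\}=1\quad(h=1,2,3),\qquad P\{\Theta_1=w\}=\tfrac12\ ? \tag{2.1}
$$

In Theorem 2.1 the sets are part of the input. We next show that a single convex set of fixed finite dimension can be just as intractable. A set $K\subset\mathbb R^q$ is *effectively closed* if some algorithm lists open boxes with rational corners whose union is $\mathbb R^q\setminus K$.

**Theorem 2.2.** *For a non-empty set $K\subset\mathbb R^q$ the following are equivalent.*

*(i) $K$ is compact, convex and effectively closed.*

*(ii) There are $m\in\mathbb N$ and an injective rational affine map $\Lambda:\mathbb R^q\to\mathbb R^m$ such that*
$$
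K=\{\tau\in\mathbb R^q\mid \Lambda(\tau)\in\mathcal T_m\}.
$$

*If (i) holds, $\Lambda$ can be chosen such that every $\Lambda(\tau)$ with $\tau\in K$ is attained by a process satisfying (G).*

One may read $\Lambda$ as a linear model for $\sigma(1),\dots,\sigma(m)$ and $K$ as its set of valid parameters. The theorem describes all parameter sets that such models can have.

**Corollary 2.3.** *There is an $m\in\mathbb N$ with the following properties, which remain true if $\mathcal T_m$ is formed from any rich class.*

*(a) There are $\sigma^0,\sigma^1\in\mathbb Q^m$ and a non-computable number $\omega\in(0,1)$ such that $\sigma^0+\tau\sigma^1\in\mathcal T_m$ if and only if $0\le\tau\le\omega$. In particular, membership of rational vectors in $\mathcal T_m$ is undecidable.*

*(b) $\mathcal T_m$ is not semialgebraic.*

By (b), no finite system of polynomial inequalities describes $\mathcal T_m$, even with auxiliary variables. This excludes all criteria based on semidefinite or completely positive matrices of a fixed size.

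The extremogram depends only on the exceedance times and not on the magnitudes. This makes its realization problem decidable, and we can determine the complexity exactly.

**Theorem 2.4.** *Given $m$ and $\rho\in\mathbb Q^m$, deciding whether $\rho\in\mathcal E_m$ is PSPACE-complete. The problem remains PSPACE-hard for every class of spectral tail processes that contains the RS-transforms of all random $\{0,1\}$-valued sequences of bounded length.*

So, unless NP = PSPACE, admissibility of an extremogram has no certificates that can be checked in polynomial time, in contrast to the case of random vectors.

### 2.1 Random fields

Let $\mathcal E_m^{(2)}$ be the set of arrays $(\rho(h))_{0<|h|\le m}$, with $\rho(h)=\lim_{u\to\infty}P(X_h>u\mid X_0>u)$, of non-negative stationary regularly varying fields $(X_t)_{t\in\mathbb Z^2}$. No restriction on the size of clusters is imposed here, and the fields in our proof have infinite clusters.

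**Theorem 2.5.** *The equivalence of (i) and (ii) in Theorem 2.2 holds with $\mathcal E_m^{(2)}$ in place of $\mathcal T_m$. Consequently, for some fixed $m$, the set $\mathcal E_m^{(2)}$ is not semialgebraic and membership of rational arrays in it is undecidable.*

*Remark 2.1.* Proposition A.4 also applies to the finite-lag form of McMillan's (1955) problem of characterizing the covariances of two-valued stationary processes. The same reductions show that recognizing the moments $(E[W_0W_h])_{|h|\le m}$ of a stationary $\{0,1\}$-valued process is PSPACE-hard on $\mathbb Z$, and undecidable on $\mathbb Z^2$ for some fixed $m$.

## 3 Approximation

Although exact admissibility cannot be tested, finite blocks come uniformly close to all admissible values of $\sigma$ and $\rho$. For a finitely supported $x\in[0,\infty)^{\mathbb Z^k}\setminus\{0\}$ let
$$
a_x(h):=\frac{\sum_tx_tx_{t+h}}{\sum_tx_t^2}.
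$$
For $k=1$, the RS-transform of $x^{2/\alpha}$ has $\sigma=a_x$. If $x$ is $\{0,1\}$-valued, it also has $\rho=a_x$.

**Proposition 3.1.** *Let $\mathcal C$ be $\mathcal T_m$ or $\mathcal E_m$ (with $k=1$), or $\mathcal E_m^{(2)}$ (with $k=2$). For $s\ge m$, let $\mathcal C_s$ be the convex hull of the $a_x$ with $x$ supported in $\{1,\dots,s\}^k$, where $x$ is $\{0,1\}$-valued in the last two cases. Then $\mathcal C$ is compact and convex, $\mathcal C_s\subset\mathcal C$, and*
$$
c\in\mathcal C\quad\Longrightarrow\quad\Big(c(h)\prod_{i=1}^k\big(1-|h_i|/s\big)\Big)_h\in\mathcal C_s. \tag{3.1}
$$
*Hence every point of $\mathcal C$ is within $km/s$ of $\mathcal C_s$ in the maximum norm, and the distance from a rational point to $\mathcal C$ can be computed to any accuracy.*

This is consistent with Corollary 2.3. A line can run extremely close to a convex set without meeting it, so approximating the set does not locate the end of a slice.

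**Example 3.2.** The $3\times3$ Toeplitz matrix with first row $(1,r,0)$ is completely positive for $0\le r\le1/\sqrt2$. However, $(r,0)\in\mathcal T_2$ forces $r\le1/2$. Indeed, if $a_x(2)=0$, then every non-zero entry of $x$ has at most one non-zero neighbor, so $a_x(1)\le1/2$. Now let $s\to\infty$ in (3.1). The value $a_x(1)=1/2$ requires the non-zero entries to come in adjacent pairs of equal height. This rigidity is the starting point of Lemma A.2.

## Appendix A: Proofs

### A.1 Proof of Theorem 2.1.

Consider a machine with finitely many states and two counters with values in $\mathbb N_0$. A *step* $\kappa$ consists of a non-halting state and a pattern $b(\kappa)\in\{0,1\}^2$, where $b_j=0$ means that counter $j$ is zero. The step determines the next state and the increments $\delta_1(\kappa),\delta_2(\kappa)\in\{-1,0,1\}$, with $\delta_j\ge0$ if $b_j=0$. Put $\delta_0(\kappa):=0$.

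It is undecidable whether such a machine halts when started with empty counters (Minsky, 1967). By adding a new initial state and recording the parity of time, we may assume that the initial state is non-halting and never re-entered, and that every step changes the state. Let $\kappa_0$ be the initial step.

*Construction.* A *letter* is a pair $(\kappa,j)$ with *phase* $j\in\{0,1,2\}$. Allow the transitions
$$
(\kappa,0)\to(\kappa,1)\to(\kappa,2)\to(\kappa',0),
$$
where $\kappa'$ is any step whose state is the next state of $\kappa$. A *word* is a path of one, two or three letters. A word is determined by its multiset of letters. For two letters the phases give the order. For three letters the starting phase can be read off from which of the three steps coincide, because $\kappa'\ne\kappa$.

Fix an integer $B\ge100$ with $(3/B)^\alpha\le1/2$. Number the letters $0,1,2,\dots$, and give letter number $i$ the weight $B^{-4^i}$. Let $w(\mathbf a)$ be the product of the weights in a word $\mathbf a$. For a word of length $h$ with first letter $(\kappa,j)$ put
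$$
J(\mathbf a):=\begin{cases}
\{1\}, & h\le2,\ j=0,\ b_h(\kappa)=0,\\
(1,3), & h\le2,\ j=0,\ b_h(\kappa)=1,\\
2^{\delta_j(\kappa)}3^{\mathbb Z}\cap(\frac13,3), & h=3,\\
(\frac13,3), &\text{otherwise.}
\end{cases}
$$
Let $A_h$ be the union of the sets $w(\mathbf a)J(\mathbf a)$ over all words of length $h$, and let $w$ be the weight of $(\kappa_0,0)$. Denote by $\chi(n)$ the unique element of $2^n3^{\mathbb Z}\cap[1,3)$. Then $\chi(n)=1$ if and only if $n=0$.

*Suppose that the machine runs forever*, with steps $\kappa_z$ and counter values $n_j(z)$, $z\ge0$. Put
$$
a_{3z+j}:=(\kappa_z,j),\qquad x_{3z}:=1,\qquad x_{3z+j}:=\chi(n_j(z))\quad(j=1,2).
$$
Let $v_t:=x_t\prod_{0\le i<t}w(a_i)$ for $t\ge0$, and $v_t:=0$ for $t<0$. Then $v_{t+h}/v_t\in A_h$ for $t\ge0$ and $h\le3$. Also $v_0=1$ and $v_{t+1}/v_t\le3/B$, so $\|v\|_\alpha^\alpha\le2$. The ratio $v_{t+1}/v_t$ equals $w$ exactly for $t=0$.

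Thus the RS-transforms of $v$ and of $(v_t\mathbf 1_{\{t\ge1\}})_t$ both satisfy the first three conditions in (2.1). The event $\{\Theta_1=w\}$ has probability at least $1/2$ under the former and probability $0$ under the latter. A suitable mixture satisfies (2.1) and (G).

*Conversely, let any spectral tail process satisfy (2.1).* By (1.1),
$$
E\big[\Theta_t^\alpha\mathbf 1_{\{\Theta_{t+h}/\Theta_t\notin A_h\}}\big]\le P\{\Theta_h\notin A_h\}=0.
$$
Since $0\notin A_1$, induction shows that a.s. $\Theta_t>0$ and $\Theta_{t+h}/\Theta_t\in A_h$ for all $t\ge0$ and $h\le3$. Fix such a path $v$ with $v_1=w$.

Each ratio $v_{t+1}/v_t$ lies in $w(a_t)(\frac13,3)$ for a unique letter $a_t$, and $a_0=(\kappa_0,0)$. Put $x_t:=v_t/\prod_{0\le i<t}w(a_i)$. For $h\le3$ we have $x_{t+h}/x_t\in(\frac1{27},27)$, and $v_{t+h}/v_t\in w(\mathbf a)J(\mathbf a)$ for some word $\mathbf a$. As $B>81$, it follows that $w(\mathbf a)=w(a_t)\cdots w(a_{t+h-1})$. By uniqueness of expansions in base 4, the letters $a_t,\dots,a_{t+h-1}$ are a permutation of $\mathbf a$.

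In particular, any three consecutive letters have distinct phases. Since $(\kappa_0,0)$ has no predecessor, $a_1=(\kappa_0,1)$. So $a_t$ has phase $t\bmod3$, and the case $h=2$ gives $a_t\to a_{t+1}$ for all $t$. Hence $\mathbf a=(a_t,\dots,a_{t+h-1})$ and $x_{t+h}/x_t\in J(\mathbf a)$.

Write $a_{3z+j}=(\kappa_z,j)$. The definition of $J$ gives $x_{3z}=1$ and, for $j=1,2$,
$$
x_{3z+j}\in[1,3),\qquad x_{3z+j}=1\iff b_j(\kappa_z)=0,\qquad x_{3z+3+j}\in x_{3z+j}\,2^{\delta_j(\kappa_z)}3^{\mathbb Z}.
$$
By induction, $x_{3z+j}=\chi(n_j(z))$ and $\kappa_z$ is the true step at time $z$. So the machine never halts. ∎

### A.2 Proof of Proposition 3.1.

Let $H$ be a finite set of *types*. Call a random array $U=(U_{z,a})_{z\in\mathbb Z^k,a\in H}$ with non-negative square integrable entries *balanced* if
$$
E\big[F\big((U_{z+t,a})_{z,a}\big)\big]=E[F(U)],\qquad t\in\mathbb Z^k,
$$
for all Borel functions $F\ge0$ of finitely many entries with $F(\lambda x)=\lambda^2F(x)$ for $\lambda>0$. Its *moments* are the numbers $E[U_{0,a}U_{h,b}]$.

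Square integrable stationary arrays are balanced. Balance is preserved by finite mixtures, by the reflection $z\mapsto-z$, and by shift-equivariant local maps that are homogeneous of degree one. An array with one type is *scalar*. A scalar array is *flat* if a.s. all its non-zero entries are equal.

**Lemma A.1.** *$\mathcal T_m$ consists of the moment vectors of the balanced scalar arrays $W$ on $\mathbb Z$ with $E[W_0^2]=1$. The sets $\mathcal E_m$ and $\mathcal E_m^{(2)}$ are obtained in the same way from flat arrays on $\mathbb Z$ and $\mathbb Z^2$. All three sets are compact and convex.*

*Proof.* We use the following representation (Dombry, Hashorva and Soulier, 2018; see also Janßen, 2019). The laws of spectral tail processes are exactly those of the form $E[f(\Theta)]=E[Z_0^\alpha f(Z/Z_0)]$, where $E[Z_0^\alpha]=1$ and the expectations of non-negative $\alpha$-homogeneous functionals of $Z$ are shift invariant. With $W=Z^{\alpha/2}$ this gives the first assertion.

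Next consider a sequence of balanced scalar arrays with $E[W_0^2]=1$. Fix $\gamma_t>0$ with $\sum_t\gamma_t=1$ and put $S^2:=\sum_t\gamma_tW_t^2$. Replace each $W$ by $W/S$ under the measure $S^2\,dP$. This leaves the expectations of 2-homogeneous functionals unchanged and achieves $W_t\le\gamma_t^{-1/2}$.

Along a subsequence the arrays then converge weakly, together with their moments. The limit satisfies the balance identity for continuous $F$. It does so for Borel $F$ as well, because each side integrates $F$ against a finite measure on a finite dimensional unit sphere. Flatness also passes to the limit. So the sets of moment vectors are compact, and they are convex by mixing.

An extremogram is the limit of the moments of the flat stationary arrays $(\mathbf 1_{\{X_t>u\}}/P\{X_0>u\}^{1/2})_t$. Conversely, let $W^{(i)}$ be independent copies of a flat balanced $W$ with $E[W_0^2]=1$, and let $\Gamma_i$ be the points of an independent unit rate Poisson process on $(0,\infty)$. The max-stable process $X_t=\max_i\Gamma_i^{-1}(W^{(i)}_t)^2$ is stationary by balance. Its extremogram is $E[W_0^2\wedge W_h^2]=E[W_0W_h]$. ∎

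*Proof of Proposition 3.1.* Repeat $x$ periodically with gaps longer than $m$, shift it uniformly, and normalize. This gives a stationary array with moments $a_x(h)$ for $|h|\le m$. So $\mathcal C_s\subset\mathcal C$.

If $W$ represents $c\in\mathcal C$ and $x:=W\mathbf 1_{\{1,\dots,s\}^k}$, then
$$
E\sum_tx_tx_{t+h}=c(h)\prod_i(s-|h_i|).
$$
Thus the vector in (3.1) is the mean of $a_x$ under the probability measure $s^{-k}\sum_tx_t^2\,dP$, which proves (3.1).

Finally, $|a_x(h)-a_{x'}(h)|\le2\|x-x'\|_2$ for unit vectors $x,x'$. So $\mathcal C_s$ can be approximated effectively by rational polytopes, and the distance to these is found by linear programming. ∎

### A.3 Proof of Theorem 2.2.

The first lemma stores the moments of an array with many types in those of a scalar array. It is valid for $k\in\{1,2\}$.

**Lemma A.2.** *Consider families of real numbers $M=(M_{ab}(h))_{a,b\in H,|h|\le3}$ with $M_{ab}(h)=M_{ba}(-h)$. In time polynomial in $|H|$ one can compute an integer $m$ and a rational linear map $M\mapsto c=(c(h))_{|h|\le m}$ such that $c(-h)=c(h)$, $c(0)$ is a fixed positive multiple of $\sum_aM_{aa}(0)$, and the following hold.*

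*(i) If $M$ consists of the moments of a stationary $\{0,1\}$-valued array, then $c$ consists of the moments of a stationary $\{0,1\}$-valued scalar array.*

*(ii) Let $k=1$ and $M_{ab}(h)=E\sum_zU_{z,a}U_{z+h,b}$, where $0\le U_{z,a}\le C2^{-z}\mathbf 1_{\{z\ge0\}}$ for a constant $C$ and $\max_aU_{0,a}\ge1$. Then $(c(h)/c(0))_{1\le h\le m}$ is the vector $\sigma$ of a process satisfying (G).*

*(iii) If $c$ consists of the moments of a balanced scalar array, then some balanced array has the moments $M_{ab}(h)$ for $|h|\le1$.*

*Proof.* *Construction.* Let $\tilde H:=H\times(\mathbb Z/3\mathbb Z)^k$, and call the second component the *label*. For $u=(a,j)$ and $v=(b,j')$ put
$$
\tilde M_{uv}(z):=3^{-k}M_{ab}(z)\mathbf 1_{\{j'-j\equiv z\}}.
$$
Choose positive integers $d_u$, $u\in\tilde H$, with $\sum_un_ud_u\ne0$ for all integer vectors $n$ such that $0<\|n\|_1\le8$. A greedy choice has to avoid at most $8(2|\tilde H|+1)^7$ values at each stage, so $d:=\max_ud_u$ is polynomially bounded. With $N:=8d+1$ we have
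$$
\sum_un_ud_u\not\equiv0\pmod N\qquad\text{whenever }0<\|n\|_1\le8. \tag{A.1}
$$
In sums with lattice points, $d_u$ stands for $d_ue_1$. Put $m:=3N$ and
$$
c(h):=N^{-k}\sum_{u,v}\ \sum_{\pm,\pm}\ \sum_{z:\ h=Nz\pm d_u\pm d_v}\tilde M_{uv}(z),\qquad|h|\le m. \tag{A.2}
$$
Only $|z|\le3$ occurs in this sum. Let $D:=N\mathbb Z^k+\{\pm d_u\pm d_v\mid u,v\in\tilde H\}$. By (A.1),
$$
c(h)=0\ \text{ for }h\notin D,\qquad c(0)=2\sum_uc(2d_u)=2N^{-k}\sum_aM_{aa}(0). \tag{A.3}
$$

*Proof of (i) and (ii).* Given $U$, choose an independent uniform label $J$. For each $(z,a)$, place the value $U_{z,a}$ at the two points $Nz\pm d_{(a,J+z)}$. All these points are distinct. Put zeros elsewhere and call the result $W$.

In case (i), shift $W$ by an independent uniform element of $\{0,\dots,N-1\}^k$. The result is stationary with moments (A.2).

In case (ii), $E\sum_tW_tW_{t+h}=Nc(h)$. Let $V_t:=W_{t-d}^{2/\alpha}$, under the law biased by $\sum_tW_t^2$. Its RS-transform satisfies (G) and has $\sigma(h)=c(h)/c(0)$.

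*Proof of (iii).* Let $W$ be balanced with moments $c$.

*Step 1: $W$ consists of pairs of equal height.* By (A.1), the difference of two distinct points among the $\pm2d_u$ does not lie in $D$. By (A.3), the number $\nu$ of these points at which $W$ is positive is therefore at most 1 a.s. Balance and (A.3) yield
$$
\sum_uE\big[(W_0-W_{2d_u})^2\mathbf 1_{\{W_0W_{2d_u}>0\}}\big]=E[W_0^2\nu]-2\sum_uc(2d_u)=E[W_0^2(\nu-1)]\le0.
$$
So both sides vanish, and the same holds after any shift. Thus a.s. every $t$ with $W_t>0$ has exactly one partner $t\pm2d_u$ at which $W$ is positive, and the two values agree. With $Y_{t,u}:=W_{t-d_u}\wedge W_{t+d_u}$ this means $W_t=\sum_{u,\pm}Y_{t\pm d_u,u}$. Writing $r_{uv}(t):=E[Y_{0,u}Y_{t,v}]\ge0$, we get
$$
c(h)=\sum_{u,v}\sum_{\pm,\pm}r_{uv}(h\pm d_u\pm d_v). \tag{A.4}
$$

*Step 2: nearby pairs are aligned.* Let $r_{uv}(t)>0$ and $|t|\le m-2d$. We claim that $t\in N\mathbb Z^k$. By (A.4), all points $t\pm d_u\pm d_v$ lie in $D$. This settles the second coordinate if $k=2$. For the first, write, modulo $N$,
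$$
t_1+d_u+d_v\equiv\sum_xn_xd_x,\qquad t_1-d_u-d_v\equiv\sum_xn'_xd_x,\qquad\|n\|_1,\|n'\|_1\le2.
$$
By (A.1), $n-n'=2(\mathbf 1_u+\mathbf 1_v)$. Hence $n$ is one of $\mathbf 1_u+\mathbf 1_v$, $2\cdot\mathbf 1_u$ and $2\cdot\mathbf 1_v$. So either $t_1\equiv0$, or $u\ne v$ and $t_1\equiv\pm(d_u-d_v)$. In the latter case $\pm(2d_u-2d_v)$ would lie in $D$, contradicting (A.1). This proves the claim.

Now compare (A.2) with (A.4) at $h=Nz+d_u+d_v$, where $|z|\le2$. All arguments in (A.4) have norm at most $2N+4d\le m-2d$, so the claim applies to them. The balanced array $Y'_{z,u}:=N^{k/2}Y_{Nz,u}$ therefore has moments $r'$ with
$$
r'_{uv}(z)+r'_{uv}(-z)=\tilde M_{uv}(z)+\tilde M_{uv}(-z),\qquad|z|\le2. \tag{A.5}
$$

*Step 3: orientation.* Call $z$ *occupied* if some $Y'_{z,u}$ is positive. By (A.5), a.s. all positive entries at an occupied $z$ have the same label $J(z)$. Moreover, $J(z+h)-J(z)\equiv\pm h$ whenever $z$ and $z+h$ are occupied and $|h|\le2$. For $|h|=1$ the sign is unique, and we call it the sign of the edge $\{z,z+h\}$.

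Two edges $\{z,z+h\}$ and $\{z,z+h'\}$ have the same sign. Otherwise $h+h'\equiv\pm(h-h')$ modulo 3, which forces $h\equiv0$ or $h'\equiv0$. Give each occupied point the common sign of its edges, and the sign $+$ if it has none. The arrays
$$
U^\pm_{z,a}:=\mathbf 1_{\{z\text{ has sign }\pm\}}\sum_jY'_{z,(a,j)}
$$
are balanced. For $|h|=1$, (A.5) gives
$$
E[U^+_{0,a}U^+_{h,b}]+E[U^-_{0,a}U^-_{-h,b}]=\sum_j\big(r'_{(a,j),(b,j+h)}(h)+r'_{(a,j),(b,j+h)}(-h)\big)=M_{ab}(h).
$$
For $h=0$ the left-hand side equals $\sum_jr'_{(a,j),(b,j)}(0)=M_{ab}(0)$. The equal mixture of $\sqrt2\,U^+$ and the reflection of $\sqrt2\,U^-$ is the required array. ∎

The second lemma hides the unknown statistics of a computation. Let $I$ be a finite set of *variables*, each declared either binary or real. A *configuration* is an element $y\in[0,1]^{\mathbb Z^k\times I}$ whose binary variables take values in $\{0,1\}$. Some pairs $\{a,b\}$ of distinct variables are declared *alarms*. A configuration is *silent* if $y_{z,a}y_{z,b}=0$ for all $z$ and all alarms $\{a,b\}$. Two distinct sites $u=(z,a)$ and $v=(z',b)$ are *close* if $|z-z'|\le4$. They form an *alarm pair* if $z=z'$ and $\{a,b\}$ is an alarm.

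**Lemma A.3.** *Let $C:=9^k|I|$ and $\varepsilon:=1/(4C^2)$. For every random configuration $y$ there is a law $Q$ on the silent configurations such that $\tilde y\sim\varepsilon P^y+(1-\varepsilon)Q$ satisfies*
$$
E[\tilde y_u]=2C\varepsilon,\qquad E[\tilde y_u(1-\tilde y_u)]=\frac\varepsilon4\mathbf 1_{\{u\text{ real}\}},\qquad E[\tilde y_u\tilde y_v]=\varepsilon \tag{A.6}
$$
*for all sites $u$ and all close pairs $u,v$ that are not alarm pairs. If $y$ is stationary, so is $\tilde y$.*

*Proof.* Give the site $(z,a)$ the color $(z\bmod9,a)$. There are $C$ colors. Each site is close to exactly one site of every other color, and to no site of its own color. For close $u,v$ let $p_{uv}:=0$ if they form an alarm pair, and $p_{uv}:=1-E[y_uy_v]$ otherwise. Put
$$
\beta_u:=\big(1-4E[y_u(1-y_u)]\big)\mathbf 1_{\{u\text{ real}\}},\qquad \eta_u:=2C-E[y_u]-\sum_{v\text{ close to }u}p_{uv}-\frac{\beta_u}2.
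$$
Then $\beta_u,\eta_u\ge0$ and $\beta_u+\eta_u\le3C$. Define $\tilde y$ as the following mixture, in which all unmentioned entries are zero.

- With weight $\varepsilon$, take $y$.
- For each unordered pair of distinct colors, with weight $\varepsilon$: closeness matches the sites of the two colors. Independently for each matched pair $u,v$, set both entries to 1 with probability $p_{uv}$.
- For each color, with weight $3C\varepsilon$: independently for each site $u$ of that color, set the entry to $1$ with probability $\eta_u/(3C)$ and to $1/2$ with probability $\beta_u/(3C)$.

These weights sum to at most 1, and the remaining weight goes to the zero configuration. All components except the first are silent. Adding their contributions gives (A.6). Shifts permute the colors, which gives the last assertion. ∎

*Systems and guards.* A *system* consists of finitely many variables and finitely many *rules*
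$$
L(y_z,y_{z+e_1},\dots,y_{z+e_k})\ge0,
$$
where $L$ is affine with integer coefficients. Some variables $o_1,o_2,\dots$ are called *outputs*. A *solution* is a configuration that satisfies all rules at all $z$. For $k=1$, a *one-sided solution* is defined in the same way on $z\ge0$. Let $\|L\|$ be the sum of the absolute values of the coefficients of $L$, including the constant.

The *guarded system* has additional variables $f,g$ and $f^{i\iota},g^{i\iota}$, for each output $o_i$ and $\iota\in\{0,1\}$. The variable $f^{i\iota}$ is real if $o_i$ is real. All other new variables are binary. The alarms are $\{f,g\}$ and the $\{f^{i\iota},g^{i\iota}\}$. With $o^{i1}:=o_i$ and $o^{i0}:=1-o_i$, the rules of the guarded system are
$$
L+\|L\|(2-f_z-g_z)\ge0,\qquad 1-f^{i\iota}_z-g^{i\iota}_z+\zeta\ge0.
$$
Here $L$ runs through the original rules and the forms $f_{z+e_j}-1$ and $g_{z+e_j}-1$, and $\zeta$ runs through $f_z$, $g_z$ and $o^{i\iota}_z$. Three properties follow directly.

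**(P1)** Every silent configuration satisfies the guarded rules.

**(P2)** A solution of the original system satisfies the guarded rules after setting $f=g=g^{i\iota}=1$ and $f^{i\iota}=o^{i\iota}$.

**(P3)** Suppose that the guarded rules hold at $z$. Then $f_z^{i\iota}g_z^{i\iota}\le f_zg_zo_z^{i\iota}$. If $f_zg_z=1$, the original rules hold at $z$, and $f_{z+e_j}g_{z+e_j}=1$ for all $j$.

Given real numbers $\pi_{z,i}$, thought of as mean outputs, define a *formal expectation* $\mathbb E_\pi$. It is the linear functional on quadratic polynomials in the guarded variables, with mixed terms involving close sites only, given by $\mathbb E_\pi1=1$, the values in (A.6), and
$$
\mathbb E_\pi[f_zg_z]=\varepsilon,\qquad\mathbb E_\pi[f^{i1}_zg^{i1}_z]=\varepsilon\pi_{z,i},\qquad\mathbb E_\pi[f^{i0}_zg^{i0}_z]=\varepsilon(1-\pi_{z,i}). \tag{A.7}
$$
It is defined whether or not the system has a solution. Lemma A.3, (P1) and (P2) give:

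**(P4)** If the original system has a random solution with mean outputs $\pi_{z,i}$, then $\mathbb E_\pi$ is the true expectation for some random solution $\tilde y$ of the guarded system. Stationarity is preserved. The statement also holds for one-sided solutions, on applying the lemma to their extension by zeros and restricting to $z\ge0$.

*Proof of Theorem 2.2.* Assume (ii). Then $K$ is compact and convex by Proposition 3.1. Also, $\tau\mapsto\operatorname{dist}(\Lambda(\tau),\mathcal T_m)$ is Lipschitz with a known constant and computable at rational points. List each rational open box for which the value at its center and the Lipschitz bound certify that this function is positive on the whole box. These boxes exhaust $\mathbb R^q\setminus K$, so (i) holds.

Now assume (i). After a rational affine change of coordinates, $K\subset[0,1]^q$. Let $k=1$.

*Step 1: a system that recognizes $K$.* Consider an algorithm that reads binary expansions of the coordinates of $\tau\in[0,1]^q$. After $n$ digits it knows a closed cube of side $2^{-n}$ containing $\tau$. It halts if this cube lies in one of the boxes listed during the first $n$ steps of the enumeration of $\mathbb R^q\setminus K$. Whichever expansions are supplied, it runs forever if and only if $\tau\in K$.

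Implement this algorithm on a counter machine (Minsky, 1967) whose initial state is never re-entered. Represent the machine by real variables as follows.

- The state is a rational code in $[0,1]$.
- A counter with value $n$ is stored as $x=2^{-n}$. Incrementing and decrementing are halving and doubling. The zero test has the two branches $x=1$ and $x\le1/2$.
- A register $t_i$ initially holds $\tau_i$. Reading a digit has the two branches $t_i\le1/2$, $t_i'=2t_i$ and $t_i\ge1/2$, $t_i'=2t_i-1$.
- There are $q+1$ outputs. The instruction of the initial state requires that all counters are zero and that the output vector is $(1,t_1,\dots,t_q)$. All other instructions require the output vector to be $0$. The halting state has no instruction.

Each branch of each instruction is a rational polytope in the pair (current values, next values). Introduce a binary selector $b_j$ for each polytope. Impose $\sum_jb_j\ge1$, and $L+\|L\|(1-b_j)\ge0$ for each inequality $L\ge0$ of polytope $j$, written with integer coefficients. The resulting system has two properties:

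(a) For every $\tau\in K$ there is a one-sided solution with output $(1,\tau)$ at time 0 and output $0$ afterwards.

(b) The output at time 0 of every one-sided solution lies in $\{0\}\cup(\{1\}\times K)$.

*Step 2: the map $\Lambda$.* For $\tau\in\mathbb R^q$ put $\pi_0:=(1,\tau)$ and $\pi_z:=0$ for $z\ne0$. Let $\lambda_z:=2^{-z}\mathbf 1_{\{z\ge0\}}$. For the variables $a$ and the rules $L$ of the guarded system, and a reference type $*$, define affine functions of $y$ by
$$
U_{z,*}:=\lambda_z,\qquad U_{z,a}:=\lambda_zy_{z,a},\qquad U_{z,\bar a}:=\lambda_z(1-y_{z,a}),\qquad U_{z,L}:=\lambda_zL(y_z,y_{z+1}).
$$
Add types $a^\circ$ with $U_{z,a^\circ}:=\mathbf 1_{\{z=0\}}U_{z,a}$, where $a$ is a variable or $*$. For any two types $a,b$ set
$$
M_{ab}(h):=\sum_z\mathbb E_\pi[U_{z,a}U_{z+h,b}],\qquad|h|\le3.
$$
These series are eventually geometric, so $M$ is a rational affine function of $\tau$.

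The sum $\sum_aM_{aa}(0)$ does not depend on $\tau$. Indeed, $f_z^{i1}g_z^{i1}$ and $f_z^{i0}g_z^{i0}$ enter it with equal coefficients, and their formal expectations add up to $\varepsilon$.

Let $c$ be the image of $M$ in Lemma A.2. For $\tau\in K$, property (a) and (P4) show that $M$ has the form required in Lemma A.2 (ii), with $U$ evaluated at $\tilde y$. As $K\ne\emptyset$, the constant $c(0)$ is positive. Thus
$$
\Lambda(\tau):=(c(h)/c(0))_{1\le h\le m}
$$
is a rational affine map, and for $\tau\in K$ its value is attained by a process satisfying (G).

*Step 3: $\Lambda(\tau)\in\mathcal T_m$ implies $\tau\in K$.* By Lemmas A.1 and A.2 (iii), some balanced array $U'$ has the moments $M_{ab}(h)$ for $|h|\le1$. Write a guarded rule as $L=l_*+\sum_al_ay_{z,a}+\sum_al'_ay_{z+1,a}$. The following are identities of polynomials in $y$ for every $z\in\mathbb Z$, including $z=-1$:
$$
\begin{gathered}
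U_{z,a}+U_{z,\bar a}=U_{z,*},\qquad U_{z+1,*}-U_{z+1,*^\circ}=\tfrac12U_{z,*},\\
U_{z,L}=l_*U_{z,*}+\sum_al_aU_{z,a}+2\sum_al'_a\big(U_{z+1,a}-U_{z+1,a^\circ}\big).
\end{gathered}\tag{A.8}
$$
For each identity, the squared difference of its two sides has expectation zero when computed from $M$. So $U'$ satisfies (A.8) a.s. Likewise $M_{a\bar a}(0)=0$ for binary $a$, and $M_{*a^\circ}(1)=0$. By non-negativity, a.s.
$$
U'_{z,a}U'_{z,\bar a}=0\quad(a\text{ binary}),\qquad U'_{z,*}U'_{z+1,a^\circ}=0. \tag{A.9}
$$

Put $R:=U'_{0,*}$. On $\{R=0\}$ we have $U'_{0,a}=0$ for all variables $a$. On $\{R>0\}$, induction with (A.8) and (A.9) gives $U'_{z,*}=2^{-z}R$ for $z\ge0$, and shows that $y'_{z,a}:=U'_{z,a}/U'_{z,*}$ is a one-sided solution of the guarded system. For this solution, (A.7) gives
$$
E[R^2f_0g_0]=\tfrac43\varepsilon,\qquad E[R^2f^{i1}_0g^{i1}_0]=\varepsilon\pi_{0,i},\qquad E[R^2f^{i0}_0g^{i0}_0]=\tfrac43\varepsilon-\varepsilon\pi_{0,i}.
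$$
By (P3), the last two expectations are at most $E[R^2f_0g_0o^{i1}_0]$ and $E[R^2f_0g_0o^{i0}_0]$. These two bounds add up to $\frac43\varepsilon$, so both are attained.

Hence the output at time 0 has mean $\frac34(1,\tau)$ under the probability measure proportional to $R^2f_0g_0\,dP$. Under this measure $y'$ solves the original system, by (P3). By (b), the output lies in $\{1\}\times K$ with probability $3/4$ and is zero otherwise. So $\tau$ is the mean of a random point of $K$, and therefore $\tau\in K$.

We have shown that $\Lambda^{-1}(\mathcal T_m)=K$. Since this set is non-empty and bounded, $\Lambda$ is injective. ∎

*Proof of Corollary 2.3.* Let $\mathcal H\subset\{1,2,\dots\}$ be recursively enumerable but undecidable, and put $\omega:=1-\sum_{n\in\mathcal H}4^{-n}$. Then $\omega$ is not computable, but it is the limit of a computable decreasing sequence of rationals. Thus $[0,\omega]$ is effectively closed, and so is
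$$
K:=[0,\omega]\times\operatorname{conv}\big(\{(0,0)\}\cup\{(n^{-1},n^{-2})\mid n\in\mathbb N\}\big).
$$
Apply Theorem 2.2. By its last assertion, the slice is $K$ for every rich class.

Setting the last two parameters to zero gives (a), since a membership test would compute $\omega$ by bisection. If $\mathcal T_m$ were semialgebraic, then so would be $K$ and its set of extreme points. The latter is countably infinite, which is impossible for a semialgebraic set. This proves (b). ∎

### A.4 Proof of Theorems 2.4 and 2.5.

Both theorems follow from a stationary binary version of the preceding construction.

**Proposition A.4.** *Consider a system on $\mathbb Z^k$, $k\in\{1,2\}$, with only binary variables and $q\ge0$ outputs. There are $m$ and a rational affine map $\tau\mapsto(c_\tau(h))_{|h|\le m}$ on $\mathbb R^q$, with $c_\tau(0)$ a positive constant, such that the following are equivalent:*

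*(i) the system has a stationary random solution with mean output $\tau$;*

*(ii) $c_\tau$ consists of the moments of a stationary $\{0,1\}$-valued scalar array;*

*(iii) $c_\tau/c_\tau(0)$ belongs to $\mathcal E_m$ (if $k=1$) or to $\mathcal E^{(2)}_m$ (if $k=2$).*

*The map can be computed in polynomial time if the coefficients of the rules are written in unary.*

*Proof.* Take $\pi_z:=\tau$ for all $z$. Use the types $*$, $a$ and $\bar a$ as above, now with $\lambda_z\equiv1$. For each guarded rule $L$, use $n_L:=\max(2,\|L\|)$ further types $(L,1),\dots,(L,n_L)$.

For a solution $y$ of the guarded system, the value $L_z$ of $L$ at $z$ is an integer between $0$ and $n_L$. Let $(U_{z,(L,j)})_j$ be the indicator of a uniformly chosen subset of size $L_z$, independently for different $(z,L)$. Given $y$, each of these entries has first and second moment $L_z/n_L$. Two distinct entries with the same $(z,L)$ have product moment $L_z(L_z-1)/(n_L(n_L-1))$.

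So every conditional moment $E[U_{0,a}U_{h,b}\mid y]$ is an explicit polynomial in $y$ of degree at most two. Define $M_{ab}(h)$, for $|h|\le3$, by applying $\mathbb E_\pi$ to this polynomial. Let $c_\tau$ be the image of $M$ in Lemma A.2.

The diagonal entries $M_{aa}(0)$ involve first moments only, so they do not depend on $\tau$. They are non-negative, since $\mathbb E_\pi y_u=1/(2C)\le1/2$ implies $\mathbb E_\pi L_z\ge0$ for all guarded rules. As $M_{**}(0)=1$, the constant $c_\tau(0)$ is positive.

Now (i) implies (ii) by (P4) and Lemma A.2 (i), and (ii) implies (iii) by Lemma A.1.

Assume (iii). Lemmas A.1 and A.2 (iii) give a balanced array $U'$ with moments $M$ for $|h|\le1$. As in Step 3 above, a.s. $U'_{z,*}=:R$ does not depend on $z$, and $U'_{z,a}+U'_{z,\bar a}=R$ and $U'_{z,a}U'_{z,\bar a}=0$ for all variables $a$.

Moreover, $\sum_jU'_{z,(L,j)}$ a.s. equals the linear form obtained from $L_z$ by replacing $y$ with $U'$ and the constant 1 with $R$. This is because the squared difference has expectation
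$$
\mathbb E_\pi\big[L_z+L_z(L_z-1)-2L_z^2+L_z^2\big]=0.
$$
By balance, $y':=U'/R$ is therefore a stationary solution of the guarded system under the probability measure $R^2\,dP$.

By (P3), $f_zg_z$ is non-decreasing in each coordinate of $z$. By stationarity it is a.s. constant in $z$, and by (A.7) it equals 1 with probability $\varepsilon$. Conditionally on this invariant event, $y'$ gives a stationary solution of the original system. By (P3) and (A.7), the conditional means of $o_i$ and $1-o_i$ are at least $\tau_i$ and $1-\tau_i$. So the mean output is $\tau$. ∎

*Proof of Theorem 2.4.* *Membership in PSPACE.* The law of $m+1$ consecutive terms of a stationary binary sequence is a circulation on the de Bruijn graph. The vertices of this graph are the binary words of length $m$, and its edges are the words $(w_0,\dots,w_m)$. A circulation is a non-negative combination of simple cycles.

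For a closed walk $\gamma$, let $n_\gamma(h)$ count its edges with $w_0=w_h=1$. Apply the cycle decomposition to $(\mathbf 1_{\{X_t>u\}})_t$ and let $u\to\infty$. This shows that $\mathcal E_m$ is contained in the polytope
$$
\operatorname{conv}\big\{(n_\gamma(h)/n_\gamma(0))_{1\le h\le m}\ \big|\ \gamma\text{ has length at most }2^m,\ n_\gamma(0)>0\big\}. \tag{A.10}
$$
The reverse inclusion follows from Lemma A.1, applied to periodic sequences with uniform phase.

By Carathéodory's theorem, $m+1$ walks suffice to represent any point of (A.10). A nondeterministic algorithm can guess them edge by edge. It stores only the initial vertex, the current vertex, the length and the counts, and at the end it solves a linear program of polynomial size. This takes polynomial space, and NPSPACE = PSPACE (Savitch, 1970).

*Hardness.* Take a deterministic machine that decides a PSPACE-complete language in polynomial space, and fix an input. Encode its configurations by $n$ bits, with $n$ polynomial in the input length, and let halting configurations be fixed points. Add a clock with values in $\{0,\dots,2^n-1\}$.

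While the clock is below its maximum, clock and machine both advance by one step. At the maximum, a transition is allowed only if the configuration is accepting. It then resets the clock to zero and the machine to its initial configuration. There is a periodic trajectory if the input is accepted, and no two-sided infinite trajectory otherwise.

The transition relation is checked by a Boolean circuit of polynomial size. With one auxiliary variable per gate it becomes a conjunction of clauses, and each clause is a rule of the form "the sum of the literals is at least 1". Proposition A.4 with $k=1$ and $q=0$ now produces, in polynomial time, a vector $\rho$ that lies in $\mathcal E_m$ if and only if the input is accepted.

*Bounded clusters.* The vertices of (A.10) have binary size $O(m^2)$. Hence $\mathcal E_m$ is defined by linear inequalities each of which has polynomial size (Schrijver, 1986, Theorem 10.2). A rational $\rho\notin\mathcal E_m$ thus has distance at least $2^{-p}$ from $\mathcal E_m$, where $p$ is an explicit polynomial in the size of $\rho$.

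So we can compute an integer $s$ with polynomially many digits such that $((1-h/s)\rho(h))_h\notin\mathcal E_m$ whenever $\rho\notin\mathcal E_m$. If $\rho\in\mathcal E_m$, then by (3.1) this tapered vector is the extremogram of the RS-transform of a random binary block of length $s$. This proves the last assertion. ∎

*Proof of Theorem 2.5.* The implication (ii)⇒(i) follows from Proposition 3.1 as before. For the converse let $K\subset[0,1]^q$. As in Chazottes et al. (2012), we first obtain $K$ as a set of frequencies of tilings.

Let $\Sigma$ consist of the sequences in $(\{0,1\}^q)^{\mathbb Z}$ in which, for every $n$, the average of any $n$ consecutive terms has distance at most $1/n$ from $K$ in the maximum norm. The words violating this condition can be enumerated. Indeed, a closed rational cube misses $K$ exactly if it is covered by finitely many of the listed boxes.

We use the theorem of Durand, Romashchenko and Shen (2012) and Aubrun and Sablik (2013). It states that if $\Sigma$ is defined by a recursively enumerable set of forbidden words, then the set of planar arrays whose rows all equal one element of $\Sigma$ is the image, under a letter-to-letter map, of the set of tilings by some finite set of Wang tiles.

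Introduce one binary variable per tile. Require that exactly one of them equals 1 at each site, and that $y_{z,a}+y_{z+e_j,b}\le1$ whenever the tiles $a,b$ do not match in direction $e_j$. Let the outputs be the $q$ bits of the image of the tile, which are sums of tile variables.

For any solution, the average output over $n$ consecutive sites of a row lies in the compact convex set $K+[-1/n,1/n]^q$. Hence the mean output of a stationary solution lies in $K$.

Conversely, for $\tau\in K$ the sequence with coordinates $\lfloor(t+1)\tau_i\rfloor-\lfloor t\tau_i\rfloor$ belongs to $\Sigma$. Take a tiling that is mapped to it, and average its shifts over growing squares. Any weak limit point is a stationary solution with mean output $\tau$.

Proposition A.4 now gives (ii) with $\Lambda(\tau):=c_\tau/c_\tau(0)$, which is injective because $K$ is non-empty and bounded. The remaining assertions follow as in the proof of Corollary 2.3. ∎

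## References

Aubrun, N. and Sablik, M. (2013). Simulation of effective subshifts by two-dimensional subshifts of finite type. *Acta Appl. Math.* **126**.

Basrak, B. and Segers, J. (2009). Regularly varying multivariate time series. *Stochastic Process. Appl.* **119**.

Chazottes, J.-R., Gambaudo, J.-M., Hochman, M. and Ugalde, E. (2012). On the finite-dimensional marginals of shift-invariant measures. *Ergodic Theory Dynam. Systems* **32**.

Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. *Biometrika* **106**.

Davis, R. A. and Mikosch, T. (2009). The extremogram: a correlogram for extreme events. *Bernoulli* **15**.

Dickinson, P. J. C. and Gijben, L. (2014). On the computational complexity of membership problems for the completely positive cone and its dual. *Comput. Optim. Appl.* **57**.

Dombry, C., Hashorva, E. and Soulier, P. (2018). Tail measure and spectral tail process of regularly varying time series. *Ann. Appl. Probab.* **28**.

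Drees, H., Janßen, A. and Neblung, S. (2021). Cluster based inference for extremes of time series. *Stochastic Process. Appl.* **142**.

Durand, B., Romashchenko, A. and Shen, A. (2012). Fixed-point tile sets and their applications. *J. Comput. System Sci.* **78**.

Embrechts, P., Hofert, M. and Wang, R. (2016). Bernoulli and tail-dependence compatibility. *Ann. Appl. Probab.* **26**.

Fiebig, U.-R., Strokorb, K. and Schlather, M. (2017). The realization problem for tail correlation functions. *Extremes* **20**.

Goldstein, S., Kuna, T., Lebowitz, J. L. and Speer, E. R. (2017). Translation invariant extensions of finite volume measures. *J. Stat. Phys.* **166**.

Janßen, A. (2019). Spectral tail processes and max-stable approximations of multivariate regularly varying time series. *Stochastic Process. Appl.* **129**.

Janßen, A., Neblung, S. and Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. *Extremes* **26**.

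Janßen, A. and Segers, J. (2014). Markov tail chains. *J. Appl. Probab.* **51**.

Koiran, P., Cosnard, M. and Garzon, M. (1994). Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* **132**.

McMillan, B. (1955). History of a problem. *J. Soc. Indust. Appl. Math.* **3**.

Mhatre, N. and Cooley, D. (2024). Transformed-linear models for time series extremes. *J. Time Series Anal.* **45**.

Miller, J. S. (2000). Decidability and complexity results for timed automata and semi-linear hybrid automata. In *Hybrid Systems: Computation and Control*, Lecture Notes in Comput. Sci. **1790**. Springer.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Orlin, J. B. (1981). The complexity of dynamic languages and dynamic optimization problems. In *Proc. 13th ACM Symposium on Theory of Computing*.

Pivato, M. (2001). Building a stationary stochastic process from a finite-dimensional marginal. *Canad. J. Math.* **53**.

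Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* **4**.

Schlather, M. and Tawn, J. A. (2003). A dependence measure for multivariate and spatial extreme values: properties and inference. *Biometrika* **90**.

Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

Wang, Z. and Navascués, M. (2018). Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. *Proc. R. Soc. A* **474**.
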